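# Lower bounds for randomized routing and searching with blocked edges: a cube-root gap

Claude

*Autonomous unpublished manuscript*

**Abstract**
A search team must find a target hidden at one of $\lambda$ known vertices of an undirected graph in which at most $k$ unknown edges are blocked. Shiri and Tozan proved that randomized solutions have expected competitive ratio at least $\max\{\lambda,k+1\}$ and asked for the tight bound. The natural candidate is $k+\lambda$. We refute it by proving the lower bound $k+\lambda-2+k^{7/3}/(675(k+\lambda)^2)$. For $\lambda=1$, which is the $k$-Canadian Traveler Problem, we obtain $k+1+ck^{1/3}$ for all $k\ge3$ and an absolute constant $c>0$. This improves Westphal's bound of $k+1$ by an unbounded term. We also show that the order $k^{1/3}$ is exact on a class containing our instances. Suppose that deleting the source leaves a forest with at most one potential target per tree, and that at most one blockage or wrong target lies behind a blockage. For $\lambda\le k$, the optimal ratio on this class is $k+\lambda+\Theta(k^{1/3})$ as $k\to\infty$.

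**Keywords** Competitive analysis · Randomized lower bounds · Online blocked edges · Routing · Searching

## 1 Introduction

A team sent into a damaged road network can waste a trip in two ways: the road may be closed, or the destination may be the wrong one. Shiri and Tozan (2022) combined these uncertainties in the *Online Routing and Searching Problem with $k$ blocked edges* ($k$-ORSP).

In this problem, a search-and-detection team (SDT) knows an undirected graph $G$ with non-negative traveling costs, its source $v_s$, and potential targets $v_1,\dots,v_\lambda$ with non-negative search costs. One potential target is the true target $v_*$, which is detected only by visiting and searching it. Some edges are permanently blocked, and the SDT learns of a blockage on visiting one of its end-vertices. The unblocked edges form a connected graph. The cost of a solution is the traveling and search cost paid until detection.

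A randomized solution has *expected competitive ratio* at most $r$ if, on every instance fixed in advance, its expected cost is at most $r$ times the offline optimum. Let $R(k,\lambda)$ be the infimum of the ratios achievable on instances with $\lambda$ potential targets and at most $k$ blockages. Our lower bounds hold even if the SDT knows $k$. Our solution does not use $k$.

For deterministic solutions, a blockage and a wrong target have the same price, and the optimal ratio is $2(k+\lambda)-1$. On $k+\lambda$ disjoint routes of equal cost, a random order avoids each wasted trip with probability $1/2$ and has ratio $k+\lambda$. This suggests that $R(k,\lambda)=k+\lambda$, which is true for $k=0$. We show that it is false in general. The obstruction comes from routes of slightly different costs that merge on their way to the target.

We review earlier work in Sec. 1.1 and state our contributions in Sec. 1.2. Sec. 2 contains the lower bounds, and Sec. 3 contains the randomized solution. We summarize the results in Sec. 4 and conclude in Sec. 5.

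### 1.1 Previous Studies

#### 1.1.1 Online routing problems with blockages

With one potential target and no search cost, the $k$-ORSP is the $k$-Canadian Traveler Problem ($k$-CTP), which goes back to Papadimitriou and Yannakakis (1991). Westphal (2008) proved that its deterministic ratio is $2k+1$ and that its randomized ratio is at least $k+1$. Bender and Westphal (2015) and Shiri and Salman (2019) gave optimal randomized solutions on disjoint paths.

Demaine et al. (2021) attained $k+1$ on apex trees whose source–target paths all have the same cost. They also proposed a pseudo-polynomial solution with ratio $(1+\sqrt2/2)k+\sqrt2$ for general graphs. Bergé et al. (2018) proved a lower bound of $2k+O(1)$ for the restricted class of memoryless randomized solutions. Recent tight bounds concern deterministic solutions on special graphs (Beaudou et al. 2024; Bergé et al. 2026).

The closest precursor known to us is the thesis of Bergé (2019). As we recall it, Farkas' lemma is used there to exclude, on certain apex trees, a ratio of exactly one plus the actual number of blockages. We could not consult that text, so we claim no priority for the bare strict inequality in Theorem 2.2. We know of no earlier lower bound for unrestricted randomized solutions that exceeds $k+1$ by an amount growing with $k$.

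#### 1.1.2 Online searching problems

Shiri and Tozan (2022) proved that $R(0,\lambda)=\lambda$ and that
$$\max\{\lambda,k+1\}\le R(k,\lambda)\le 2(k+\lambda)-1,$$
and left the tight value open.

We use several classical ideas. Weights proportional to costs make all search orders equally good, as in the ratio rule of Smith (1956). A tree can be searched in a fixed order or its reverse with equal probability (Gal 1979). Unknown distances can be handled by a randomly shifted geometric scale (Beck and Newman 1970; Kao et al. 1996).

### 1.2 Our Contributions

We prove that $R(k,\lambda)\ge k+\lambda-2+k^{7/3}/(675(k+\lambda)^2)$ for all $k,\lambda\ge1$ (Theorem 2.1). Hence $R(k,\lambda)-(k+\lambda)$ tends to infinity with $k$ whenever $\lambda=o(k^{7/6})$. For $\lambda=1$, the excess is positive for every $k\ge3$ (Theorem 2.2) and is at least $ck^{1/3}$ (Corollary 2.1). The constants are small and have not been optimized.

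We then give a randomized solution for apex forests with at most one potential target per tree. Its ratio is $k+\lambda+O((k+\lambda)^{1/3}+\nu)$, where $\nu$ counts the blockages and wrong targets lying behind a blockage (Theorem 3.1). Our lower-bound instances are of this kind with $\nu\le1$, so the exponent $1/3$ is exact on that class when $\lambda\le k$ (Corollary 3.1). We do not determine $R(k,\lambda)$ on general graphs.

## 2 Randomized online solutions on general graphs

The idea of the construction is as follows. To reach the part of the graph that most likely leads to the target, the SDT must identify one correct branch at each of $H$ levels. Each branch has a slightly cheaper entrance, which is the economical way to test it. In the correct branch, this entrance is blocked separately. The SDT therefore either overpays on many wrong branches or meets this blockage too early.

### 2.1 The analyzed instances

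Fix integers $H\ge0$, $d\ge2$, $b\ge1$ and a real $\epsilon>0$. Take a complete $d$-ary tree of depth $H$ with root $v_1$, and call its vertices *junctions*. Extend it as follows.

- To each junction of depth $j\in\{1,\dots,H\}$, attach one leaf, called its *lure*. Join the lure to $v_s$ at cost $1+(j-1)\epsilon$.
- To each junction of depth $H$, attach $b$ further leaves, called *bulk leaves*. Join each to $v_s$ at cost $1+H\epsilon$.
- Join each of $v_2,\dots,v_\lambda$ to $v_s$ at cost $1+H\epsilon$.
- Join $v_s$ to $v_1$ by a *reserve edge* of large cost $M\ge1+H\epsilon$.

All tree edges and all searches cost $0$. Small positive costs give the same bounds in the limit. For a junction $c$, let $T_c$ be its subtree, including the attached leaves.

**Definition 2.1** A *spine* is a path $\sigma=(z_0,\dots,z_H)$ of junctions from $z_0=v_1$ to depth $H$. It partitions the vertices outside $\sigma\cup\{v_s\}$ into the *cells* of Table 1. For a cell $S$, let $m(S)$ be the cost of the cheapest edge from $v_s$ to $S$. Its weight $w(S)$ depends on a parameter $\beta\in(0,1]$.

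**Table 1** The cells of a spine

| Cell | Number | $m(S)$ | $w(S)$ |
|---|---|---|---|
| *Decoy* of level $j$: $T_c$ for a junction $c\ne z_j$ with parent $z_{j-1}$ | $d-1$ per level | $1+(j-1)\epsilon$ | $m(S)$ |
| *Trap* $a_j$: the lure of $z_j$ | 1 per level | $1+(j-1)\epsilon$ | $m(S)-\beta$ |
| *Bulk cell*: a bulk leaf of $z_H$ | $b$ | $1+H\epsilon$ | $m(S)+\beta H/b$ |
| *Outer cell*: one of $v_2,\dots,v_\lambda$ | $\lambda-1$ | $1+H\epsilon$ | $m(S)$ |

There are $n=Hd+b+\lambda-1$ cells. The quantities
$$\mu=\sum_S m(S)=\sum_S w(S),\qquad D=\sum_S w(S)m(S)$$
do not depend on $\sigma$. Each cell that is not outer is joined to the spine by exactly one edge, its *gate*.

For each spine $\sigma$ and each of its cells $S$, define an instance $\langle\sigma,S\rangle$.

- If $S$ is not outer, the target is $v_1$, and all gates except that of $S$ are blocked.
- If $S$ is outer, the target is $S$, and all gates are blocked.

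The unblocked graph is connected, since every cell and the spine are adjacent to $v_s$. The offline optimum is $m(S)$. There are at most $Hd+b$ blockages, and exactly $Hd+b-1$ if $\lambda=1$.

### 2.2 Lower bounds

For $H\ge1$ and $u=0,\dots,d-1$, put
$$\gamma_u=\min_{b+1\le\rho\le\mu-d+1+u}\ \min\{\beta(b+1),\ 2\beta+(\epsilon u-2\beta)\rho\},\qquad \gamma=\frac1d\sum_{u=0}^{d-1}\gamma_u .$$
For $H=0$, put $\gamma=0$. The next lemma shows that each level adds at least $\gamma$ to the expected weighted cost.

**Lemma 2.1** *Let ALG be a deterministic solution that detects the target on every instance $\langle\sigma,S\rangle$ without using the reserve edge. For a uniformly random spine $\sigma$,*
$$\mathbb E_\sigma\sum_S w(S)\,\mathrm{ALG}\langle\sigma,S\rangle\ \ge\ \mu^2+H\gamma .$$

*Proof* Fix $\sigma$. Consider the *null run* of ALG, in which every gate is found blocked and every search fails. A gate is visible only from its cell or from the spine, and the reserve edge is not used. Thus the null run coincides with the run on $\langle\sigma,S\rangle$ until it first enters $S$. The latter run must enter $S$ to reach the target. Hence the null run enters every cell.

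Let $S_1,\dots,S_n$ be the order of first entry, and let $m(S)+x(S)$ be the cost of the edge by which $S$ is first entered. Then $x(S)\ge0$. Define
$$\tau(S_p)=2\sum_{q<p}m(S_q)+m(S_p).$$
To leave a cell $S$, the SDT must return to $v_s$ at cost at least $m(S)$. Therefore
$$\mathrm{ALG}\langle\sigma,S_p\rangle\ge\tau(S_p)+\sum_{q\le p}x(S_q).$$
For every order of the cells, $\sum_S m(S)\tau(S)=\mu^2$. Let $\bar\tau$ be the average of $\tau$ over the bulk cells. Since all weights are non-negative,
$$\sum_S w(S)\,\mathrm{ALG}\langle\sigma,S\rangle\ge\mu^2+\sum_{j=1}^H\Gamma_j,$$
where
$$\Gamma_j=\beta\big(\bar\tau-\tau(a_j)\big)+\sum_{q:\ S_q\text{ is a decoy of level }j}x(S_q)\sum_{p\ge q}w(S_p). \tag{1}$$
It remains to prove that $\mathbb E\,\Gamma_j\ge\gamma$ for each $j$.

Condition on $z_0,\dots,z_{j-1}$, and consider the $d$ subtrees $T_c$ of the child junctions of $z_{j-1}$. Before visiting $T_{z_j}$, the null run sees only $v_s$, outer cells, cells of levels less than $j$, and decoys of level $j$. What it sees in each of these does not depend on the rest of the spine.

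Consequently, the run is the same for all remaining spines up to its choice of a first edge into one of the $d$ subtrees, say $T_{c_1}$. For all spines with $z_j\ne c_1$, it is the same up to its choice of a first edge into a second subtree $T_{c_2}$, and so on. This defines a fixed order $c_1,\dots,c_d$, on which $z_j$ is uniformly distributed.

Fix $i$ and write $u=d-i$. On the event $z_j\in\{c_i,\dots,c_d\}$, the leaf through which $T_{c_i}$ is first visited is fixed, and so are the cells entered before that visit. Let $\rho$ be $\mu$ minus the total $m$-value of those cells. They include $i-1$ decoys, and they exclude $a_j$ and all bulk cells. Thus
$$b+1\le\rho\le\mu-d+1+u .$$
We attribute to index $i$ the first term of (1) when $z_j=c_i$, and the summand of the decoy $T_{c_i}$ when $z_j\in\{c_{i+1},\dots,c_d\}$. No term is attributed twice, and the terms not attributed are non-negative. There are two scenarios.

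- **Scenario 1.** The leaf is the lure of $c_i$. With probability $1/d$ we have $z_j=c_i$, and then $a_j$ precedes all bulk cells. For the $r$-th bulk cell entered, $\tau$ is at least $\tau(a_j)+2r$. Hence $\bar\tau-\tau(a_j)\ge b+1$, and the expected contribution of $i$ is at least $\beta(b+1)/d$.

- **Scenario 2.** The leaf is not the lure of $c_i$. With probability $1/d$ we have $z_j=c_i$. Let $S_p$ be the cell entered at this visit. Neither $a_j$ nor any bulk cell precedes it, so
$$\tau(a_j)-\bar\tau\le\tau(S_n)-\tau(S_p)=2\rho-m(S_p)-m(S_n)\le2\rho-2 .$$
With probability $u/d$ we have $z_j\in\{c_{i+1},\dots,c_d\}$. Then $T_{c_i}$ is a decoy $S_q$ with $x(S_q)\ge\epsilon$. All bulk cells come after it, and their extra weight $\beta H$ covers the reductions on all traps. Hence $\sum_{p\ge q}w(S_p)\ge\rho$. The expected contribution of $i$ is at least
$$\frac{\epsilon u\rho-\beta(2\rho-2)}d=\frac{2\beta+(\epsilon u-2\beta)\rho}{d}.$$

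In both scenarios the contribution is at least $\gamma_u/d$. Summing over $i$ completes the proof. □

**Lemma 2.2** *If every instance $\langle\sigma,S\rangle$ has at most $k$ blockages, then*
$$R(k,\lambda)\ge n+\frac{H\gamma-\Delta}{D},\qquad\text{where }\ \Delta=\Big(n\sum_S m(S)^2-\mu^2\Big)+n\beta\epsilon\frac{H(H+1)}2 .$$

*Proof* We use the averaging argument of Yao (1977). First let $\beta<1$, so that all weights are positive. There are finitely many instances, and the weights do not depend on $M$. For large $M$, the inequality of Lemma 2.1 therefore also holds for every deterministic solution that uses the reserve edge on some instance. Failing to detect the target counts as infinite cost.

By averaging, the inequality holds in expectation for every randomized solution. If that solution has ratio $r$, the left side is at most $rD$. Thus $r\ge(\mu^2+H\gamma)/D$. Table 1 gives
$$D=\sum_S m(S)^2+\beta\epsilon H(H+1)/2,$$
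so $\mu^2=nD-\Delta$, and the bound follows. It extends to $\beta=1$ by continuity. □

We now balance the gain $H\gamma$ against the loss $\Delta$, which is caused by the spread of the costs.

**Theorem 2.1** *For all $k,\lambda\ge1$,*
$$R(k,\lambda)\ \ge\ k+\lambda-2+\frac{k^{7/3}}{675\,(k+\lambda)^2}.$$

*Proof* Put $n=k+\lambda-1\ge k$, $\beta=1$ and $H=\lfloor k^{4/3}/(75n)\rfloor$. We claim that
$$R(k,\lambda)\ge n+\frac{Hk}{9n}. \tag{2}$$
If $H=0$, take $b=k$. Then $\Delta=0$, and Lemma 2.2 gives (2).

If $H\ge1$, then $k\ge(75H)^3$. Take
$$d=\Big\lfloor\frac{k}{2H}\Big\rfloor\ge\frac k{4H},\qquad b=k-Hd\ge\frac k2,\qquad \epsilon=\frac{80n}{kd}\le\frac{320nH}{k^2}.$$
There are $n$ cells and at most $k$ blockages. Moreover,
$$H\epsilon\le\frac{320nH^2}{k^2}\le\frac{320\,k^{2/3}}{75^2\,n}<0.06 .$$
Hence $\epsilon<1$, $\mu\le2n$ and $D\le1.06^2n\le9n/8$.

If $\epsilon u\ge3$, then $\gamma_u=b+1$. There are at most $3/\epsilon+1\le4/\epsilon$ other values of $u$, and for them $\gamma_u\ge-2\mu$. Since $b\le n$,
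$$\gamma\ge b-\frac4{\epsilon d}(b+2\mu)\ge\frac k2-\frac{20n}{\epsilon d}=\frac k4 .$$

A sum of squared deviations is smallest about the mean, so
$$n\sum_S m(S)^2-\mu^2\le n\sum_S\big(m(S)-1-H\epsilon\big)^2\le nd\epsilon^2H^3 .$$
The other term of $\Delta$ is at most $n\epsilon H^2\le nd\epsilon^2H^3$, because $\epsilon d\ge1$. Therefore
$$\Delta\le2nd\epsilon^2H^3\le\frac{51200\,n^3H^4}{k^3}\le\frac{51200}{75^3}Hk\le\frac{Hk}8 .$$
Lemma 2.2 now gives (2). The theorem follows from $H>k^{4/3}/(75n)-1$ and $k\le n<k+\lambda$. □

A single level already breaks the bound $k+1$, on a graph with only $3k+2$ vertices.

**Theorem 2.2** *For every $k\ge3$, $R(k,1)>k+1$. In particular, $R(3,1)>4.001$.*

*Proof* Take $\lambda=H=b=1$, $d=k$, $0<\epsilon<1$ and $\beta=\epsilon/2$. Every instance has exactly $k$ blockages, $n=k+1$, and $\mu=k+1+\epsilon$. For $u\ge1$ we have $\gamma_u=\epsilon$. For $u=0$ the range of $\rho$ is $[2,2+\epsilon]$, so $\gamma_0=-\epsilon(1+\epsilon)$. Thus
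$$\gamma=\frac{\epsilon(k-2-\epsilon)}k,\qquad \Delta=k\epsilon^2+\frac{(k+1)\epsilon^2}2 .$$
For small $\epsilon$ we have $\gamma>\Delta$, and Lemma 2.2 applies. For $k=3$ and $\epsilon=1/32$, we get $\gamma-\Delta=1/192$ and $D<4.07$. □

**Corollary 2.1** *There is an absolute constant $c>0$ such that, for every $k\ge3$, no randomized solution for the $k$-CTP has expected competitive ratio less than $k+1+ck^{1/3}$.*

*Proof* For $\lambda=1$, our instances are $k$-CTP instances. Apply Theorem 2.1 for large $k$ and Theorem 2.2 for the finitely many remaining values. □

## 3 Randomized online solutions on apex forests

We next show that the order $k^{1/3}$ cannot be increased on instances of the kind used above.

**Definition 3.1** An instance is an *apex forest instance* if $G-v_s$ is a forest with at most one potential target in each tree. A *route* $P$ is a simple path from $v_s$ to a potential target, followed by the search of that vertex. Its total cost is $\ell(P)$. An *obstacle* is a blocked edge or a potential target other than $v_*$. An obstacle is *shielded* if some route through it contains another obstacle before it. We write $\nu$ for the number of shielded obstacles.

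Let $J(o)$ be the set of routes containing the obstacle $o$. Routes that meet after leaving $v_s$ coincide from then on. Hence $J(o)\subseteq J(o')$ whenever $o'$ follows $o$ on a route. Root each relevant tree at its potential target, and regard its edges to $v_s$ as leaf edges. A depth-first traversal then orders the routes so that every $J(o)$ is consecutive. This order does not depend on the hidden input.

### 3.1 The Sweep-and-Scout solution

To *try* a route, the SDT follows it until the target is detected or the route's first obstacle $o$ stops it. In the second case, the SDT returns to $v_s$ and declares all routes of $J(o)$ *dead*. Routes not declared dead are *alive*. A failed try of $P$ costs at most $2\ell(P)$, and each obstacle stops at most one try.

The SDT first tries alive routes of cost $0$ until none remains, and discards all dead routes. This is free, and it detects the target if the optimum is $0$. We may thus assume that all routes have positive cost, and we ignore obstacles on no remaining route. The *height* of $P$ is $y(P)=\ln\ell(P)$.

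The *Sweep-and-Scout* (SAS) solution sweeps routes of comparable cost in a random direction. It looks ahead for cheaper routes, and does so more finely at heights where many tries have failed. All intervals below are closed on the left and open on the right.

**Algorithm 1: SAS**

1. Reverse the order of the routes with probability $1/2$. Independently, draw $U$ uniformly from $[0,1)$. Call the intervals $[U+i,U+i+1)$, $i\in\mathbb Z$, *windows*. A route belongs to the window containing its height.
2. Process the non-empty windows $W$ from lowest to highest. Start with the partition $\mathcal P=\{W\}$, and repeat steps 3–6 while $W$ has an alive route.
3. Let $P$ be the first alive route of $W$.
4. For $I\in\mathcal P$, let $Q(I)$ be the first route of $W$, dead or alive, that is at or after $P$ and has height less than $\sup I$.
5. Select the lowest $I$ for which $Q(I)$ exists and is alive. Try $Q(I)$, and stop if the target is detected.
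6. If $I$ has now been selected $1/|I|$ times, where $|I|$ is its length, *split* it: replace it in $\mathcal P$ by its two halves.

Step 5 is well defined, since $Q(I)=P$ for the highest interval. Fix an offline optimal route $P_*$. It is always alive, so SAS stops no later than in the window $W_*$ of $P_*$. For an obstacle $o$, let $t(o)$ be the least height of a route in $J(o)$.

**Lemma 3.1** *On an apex forest instance, the following hold.*

*(a) If $I$ is selected and the try is stopped by an unshielded obstacle $o$, then $t(o)\in I$.*

*(b) Each interval $I\subseteq W_*$ is selected for at most one try of a route that comes after $P_*$.*

*Proof* (a) All routes of $J(o)$ are alive before the try. Indeed, since $o$ is unshielded, a dead one would have been killed by $o$ or by an obstacle following $o$. That obstacle would also have killed $Q(I)$.

Let $P'\in J(o)$ have height $t(o)\le y(Q(I))$. All routes of lower windows are dead, so $P'$ belongs to the current window. It is alive, so it is at or after $P$. Suppose that $t(o)$ lies in an interval $I'\in\mathcal P$ lower than $I$. Then $Q(I')$ exists and lies between $Q(I)$ and $P'$, inclusive. It therefore belongs to $J(o)$ and is alive, contradicting the choice of $I$.

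(b) The route $P$ of step 3 never comes after $P_*$. If $Q(I)$ comes after $P_*$, it is thus the first route of $W_*$ after $P_*$ with height less than $\sup I$. This route is determined by $I$, and no route is tried twice. □

**Theorem 3.1** *On apex forest instances with at most $k$ blockages, $\lambda$ potential targets and $\nu$ shielded obstacles, the expected competitive ratio of SAS is at most*
$$k+\lambda+O\big((k+\lambda)^{1/3}+\nu\big).$$

*Proof* Scaling all costs only shifts $U$ modulo $1$, so assume $\ell(P_*)=1$. Every selected interval then has $\sup I\le1$. The successful try costs at most $e$, and the tries stopped by shielded obstacles cost at most $2e\nu$ in total. We divide the cost of the remaining tries into charges and a surplus.

*Charges.* Call an unshielded obstacle $o$ *early* if $t(o)$ lies in a window below $W_*$, or if $t(o)\in W_*$ and $J(o)$ precedes $P_*$. Charge $2e^{t(o)}$ to every early obstacle.

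Write $t=t(o)$. The set $J(o)$ is consecutive and does not contain $P_*$, so it precedes $P_*$ with probability $1/2$. For $|t|\le1$, the heights $t$ and $0$ share a window with probability $1-|t|$. Hence $o$ is early with probability $(1-t)/2$, and its expected charge is
$$e^t(1-t)=1-t^2\int_0^1se^{st}\,ds\le1-\Big(1-\frac2e\Big)t^2\le1-\frac{t^2}4 .$$
For $t<-1$ the charge is less than $2/e<3/4$, and for $t>1$ it is $0$. In all cases the expected charge is at most $1-\psi(o)$, where
$$\psi(o)=\tfrac14\min\{t(o)^2,1\}.$$

*Surplus.* Consider a try that is selected through $I$ and stopped by an unshielded obstacle $o$. If $o$ is early, Lemma 3.1(a) shows that the try exceeds its charge by at most $2|I|e^{\sup I}$. This happens at most $1/|I|$ times for $I$.

If $o$ is not early, then $I\subseteq W_*$ and the tried route comes after $P_*$. Such a try costs at most $2e^{\sup I}$, and by Lemma 3.1(b) it occurs at most once for $I$. Thus $I$ causes a surplus of at most $4e^{\sup I}$.

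A whole window is split after its first failed try, and every other interval is a half of a split interval. The total surplus is therefore at most
$$12\sum_{I\text{ split}}e^{\sup I}. \tag{3}$$
A split interval of length $2^{-j}$ accounts for exactly $2^j$ failed tries. No obstacle is counted for two intervals. We bound (3) by placing each split interval in the first applicable group below.

- **$j\le7$.** For each such $j$, the intervals are disjoint and lie below $1$. Their contribution is bounded by a geometric series and is $O(1)$.
- **One of its tries is stopped by a shielded obstacle.** There are at most $\nu$ such intervals, and they contribute at most $12e\nu$.
- **Its distance from $0$ is at least $12\cdot2^{-j/2}$.** Since $j\ge8$, this threshold is less than $1$. By Lemma 3.1(a), each of the interval's $2^j$ obstacles has $\psi(o)\ge36\cdot2^{-j}$. Their $\psi$-values sum to at least $36>12e$, which covers the interval's contribution.
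- **All other split intervals.** For each $j$, there are at most $24\cdot2^{j/2}+2$ of them, by their distance from $0$. There are also at most $(k+\lambda)2^{-j}$ of them, by counting obstacles. Use the first bound when $2^j\le(k+\lambda)^{2/3}$ and the second otherwise. Their total number, and hence their contribution, is $O((k+\lambda)^{1/3})$.

For every outcome of the random choices, the surplus is thus at most
$$\sum_{o\text{ unshielded}}\psi(o)+O\big((k+\lambda)^{1/3}+\nu\big).$$
Adding the expected charges cancels the $\psi$-terms. There are fewer than $k+\lambda$ obstacles, and the theorem follows. □

### 3.2 Tightness

**Corollary 3.1** *Let $1\le\lambda\le k$. On apex forest instances with $\lambda$ potential targets, at most $k$ blockages and at most one shielded obstacle, the optimal expected competitive ratio is $k+\lambda+\Theta(k^{1/3})$ as $k\to\infty$.*

*Proof* Theorem 3.1 gives the upper bound. The instances $\langle\sigma,S\rangle$ are apex forest instances in which each route contains at most one gate. Their only possible shielded obstacle is $v_1$. The proof of Theorem 2.1 uses only these instances, and for $\lambda\le k$ it gives the lower bound $k+\lambda-2+k^{1/3}/2700$. □

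## 4 Summary of competitive analysis results

Table 2 compares our results with the lower bounds of Westphal (2008) and Shiri and Tozan (2022).

**Table 2** Bounds for randomized solutions

| Instances | Earlier lower bound | Lower bound here | Upper bound here |
|---|---|---|---|
| General, $\lambda=1$, $k\ge3$ | $k+1$ (see also Sec. 1.1.1) | $k+1+ck^{1/3}$ | – |
| General, $k,\lambda\ge1$ | $\max\{\lambda,k+1\}$ | $k+\lambda-2+\frac{k^{7/3}}{675(k+\lambda)^2}$ | – |
| Apex forest, $\nu\le1$, $\lambda\le k$ | $k+1$ | $k+\lambda+\Omega(k^{1/3})$ | $k+\lambda+O(k^{1/3})$ |

## 5 Conclusions and future research

Without blockages, randomization halves the wasted cost of the best deterministic search. We showed that it cannot do so in general once edges may be blocked. For $\lambda\le k$ and large $k$, the competitive ratio exceeds the halved value by at least a constant times $k^{1/3}$. This order is exact on apex forest instances with at most one shielded obstacle.

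Two questions remain. The first is whether the term $\nu$ can be removed from Theorem 3.1. The second is whether $R(k,\lambda)=(1+o(1))(k+\lambda)$ on general graphs. By Theorem 3.1, a lower bound with an excess of larger order than $(k+\lambda)^{1/3}$ must use many shielded obstacles, cycles that avoid the source, or several potential targets in one tree.

## References

Beaudou L, Bergé P, Chernyshev V, Dailly A, Gerard Y, Lagoutte A, Limouzy V, Pastor L (2024) The Canadian Traveller Problem on outerplanar graphs. MFCS 2024. arXiv:2403.01872

Beck A, Newman DJ (1970) Yet more on the linear search problem. Israel J. Math. 8:419–429

Bender M, Westphal S (2015) An optimal randomized online algorithm for the k-Canadian Traveller Problem on node-disjoint paths. J. Comb. Optim. 30:87–96

Bergé P (2019) Algorithmes pour voyager sur un graphe contenant des blocages. PhD thesis, Université Paris-Saclay

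Bergé P, Chernyshev V, Marin M, Pyrko A, Salaün L (2026) Tight asymptotic competitive ratio for the Canadian Traveller Problem on unit-weighted grids. arXiv:2610.13712

Bergé P, Hemery J, Rimmel A, Tomasik J (2018) On the competitiveness of memoryless strategies for the k-Canadian Traveller Problem. COCOA 2018, 566–576

Demaine ED, Huang Y, Liao CS, Sadakane K (2021) Approximating the Canadian Traveller Problem with online randomization. Algorithmica 83:1524–1543

Gal S (1979) Search games with mobile and immobile hider. SIAM J. Control Optim. 17:99–122

Kao MY, Reif JH, Tate SR (1996) Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. Inf. Comput. 131:63–79

Papadimitriou C, Yannakakis M (1991) Shortest paths without a map. Theor. Comput. Sci. 84:127–150

Shiri D, Salman FS (2019) On the randomized online strategies for the k-Canadian traveler problem. J. Comb. Optim. 38:254–267

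Shiri D, Tozan H (2022) Online routing and searching on graphs with blocked edges. J. Comb. Optim. 44:1039–1059

Smith WE (1956) Various optimizers for single-stage production. Naval Res. Logist. Q. 3:59–66

Westphal S (2008) A note on the k-Canadian Traveller Problem. Inf. Process. Lett. 106:87–89

Yao AC (1977) Probabilistic computations: toward a unified measure of complexity. FOCS 1977, 222–227
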